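# Collision-Free Formation Tracking by Self-Localized Followers That Do Not Sense Each Other: Order-Optimal Settling Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $n$ uncertain Euler–Lagrange followers in $\mathbb R^d$, $d\ge2$, whose moving target is determined by leaders and bearing constraints. The followers know their own states in a common frame and share a clock. Their speeds relative to the leaders start at most $1/2$ and may never exceed $1$. The initial and target configurations are unit-separated and lie within known distances $R$ and $R/2$ of a leader. We show that the target can be reached without collisions from every such initial configuration, even if no follower ever learns anything about the position of another follower. The safety distance can be any number below $1$ if the leaders lie in a hyperplane, and any number below $1/5$ otherwise. The optimal worst-case settling time of such *blind* laws has order $R+(nR^d)^{1/(d+1)}$. For dense formations this is $n^{2/(d+1)}$, against $n^{1/d}$ with full information. If each follower's motion may depend on the initial positions of its neighbors in a fixed undirected graph, then $n$ is replaced by the fractional clique cover number of that graph, up to a factor $(\log R)^{2/(d+1)}$ in time. If instead each follower may broadcast $\beta$ bits, then $n$ is replaced by $2^{-\beta}n$, up to constant factors.

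## 1. Introduction

Bearing-based formation control specifies a geometric pattern through the directions between agents. Bearing rigidity and localizability determine when these directions fix a unique target (Zhao and Zelazo, 2016a,b). Tracking laws are available for integrators (Zhao et al., 2019) and for Euler–Lagrange systems (Cheng et al., 2025; Song et al., 2026).

Safety during the transient is less well understood. Cheng et al. (2025), the starting point of this paper, combine a distributed observer with adaptive control. Their convergence theorem assumes that no collision occurs. Their sufficient condition for safety, like that of Zhao and Zelazo (2016a), needs an initial error smaller than the target spacing, so it excludes even two followers that start at each other's targets.

Reactive methods enlarge the safe region by sensing nearby agents (Tron et al., 2016; Wang et al., 2017). Ryzhov Rando et al. (2026) also protect pairs that never sense each other, but only for initial conditions near the start of a path designed for the whole team. A planner that knows all initial positions can rearrange a dense team in time proportional to its diameter (see Demaine et al., 2019, for the plane).

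These results leave open how much the followers must know about one another to be safe from all separated initial positions, and what it costs to know less. The question is especially natural for the distributed observer approach (Cai et al., 2022), where the observer carries information about the leaders and none about the followers.

We answer it for followers that know their own states in a common frame, share a clock, obey a speed limit, and start in a ball of known radius $R$. Section 2.3 gives the precise assumptions. There are three contributions.

- First, we construct a blind law that is safe from every admissible initial configuration and settles in time $O(R+(nR^d)^{1/(d+1)})$. No blind law achieves a smaller order. For dense formations, any blind law of smaller order violates the safety distance from most rearrangements of the target.
- Second, we determine the value of any fixed undirected information graph, up to a logarithmic factor. It is governed by the fractional clique cover number. In particular, a triangle-free graph does not improve the order, even if each follower knows the initial positions of half the team.
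- Finally, we determine the whole trade-off between settling time and broadcast bits per follower, up to constant factors.

The construction borrows grid routing (Alon et al., 1994; Demaine et al., 2019), the three-stage pattern of Clos (1953), and a random concentrator in the manner of Pinsker (1973). The lower bounds come from a packing argument in space-time. They are related in spirit to the volume bounds of Kolmogorov and Barzdin (1967) and to the oblivious routing bound of Borodin and Hopcroft (1985), where, unlike here, queues resolve conflicts. Klavins (2004) proposed communication complexity as a measure of multi-robot coordination. We know of no earlier determination of these settling times.

Section 2 formulates the problem, Section 3 proves the results, Section 4 gives an example, and Section 5 concludes.

*Notation.* We write $[k]=\{1,\dots,k\}$. The norm is Euclidean, $B(r)$ is the closed ball of radius $r$ about the origin, $\mathbf e_1,\dots,\mathbf e_d$ is an orthonormal basis, and $\mathbf 1=\sum_k\mathbf e_k$. A set is *unit-separated* if its points are pairwise at least $1$ apart. The symbols $c_d$ and $c_{d,\delta}$ denote positive constants that depend only on their subscripts and may change from line to line.

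## 2. Preliminaries and Problem Formulation

### 2.1 Graph Theory and Formation

The followers form the set $\mathcal V_f=[n]$. The leaders form a set $\mathcal V_l$ containing a reference leader $0$. Agent $i$ has position $q_i\in\mathbb R^d$, $d\ge2$.

An undirected graph $\mathcal G$ on all agents has neighbor sets $\mathcal N_i$ and positive semidefinite Laplacian $\mathcal L$. Each edge carries a constant desired bearing $g^*_{ij}$, with projector $\mathcal P_{ij}=I_d-g^*_{ij}g_{ij}^{*T}$. The bearing Laplacian is defined by $(\mathcal Bq)_i=\sum_{j\in\mathcal N_i}\mathcal P_{ij}(q_i-q_j)$.

The target $q^*(t)$ realizes the desired bearings and agrees with the actual positions of the leaders. Partitioning into leader and follower blocks gives
$$\mathcal B_{fl}q_l+\mathcal B_{ff}q_f^*=0.\tag{1}$$

### 2.2 Euler–Lagrange Systems

As in Cheng et al. (2025), follower $i$ obeys
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+D_i(q_i)\dot q_i=\tau_i.\tag{2}$$
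The coefficients are smooth, $M_i$ is symmetric, and $\dot M_i-2C_i$ is skew-symmetric. Moreover,
$$M_i\dot\zeta+C_i\zeta+D_i\dot q_i=Y_i(q_i,\dot q_i,\zeta,\dot\zeta)\theta_i\tag{3}$$
for a known smooth regressor $Y_i$ and an unknown constant vector $\theta_i$.

### 2.3 Problem Formulation

All leaders move with velocity $v_c=F\eta$, where $\dot\eta=S\eta$. In their moving frame, put
$$x_i=q_i-q_0,\qquad a_i=x_i(0),\qquad b_i=q_i^*-q_0 .$$

**Assumption 1.** $\mathcal B_{ff}$ is nonsingular.

By (1), the target is then unique and the vectors $b_i$ are constant.

**Assumption 2.** There are constants $\underline\mu,\bar\mu>0$ with $\underline\mu I\le M_i\le\bar\mu I$. The matrices $C_i$ and $Y_i$ are bounded, uniformly in $q_i$, on bounded sets of their other arguments. The velocity $v_c$ is bounded, and $\|\dot v_c\|\le\bar a$ for a known $\bar a>0$.

**Assumption 3.** The points $b_i$ of all agents are pairwise at least $1$ apart and lie in $B(R/2)$, where $R\ge16$.

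**Assumption 4.** Each follower measures its own position and velocity in a common frame and reads a common clock. It knows its index, its desired bearings, $n$, $R$, $S$ and $F$. Each leader knows $\sigma=(\eta(0),q_l(0))$.

A *placement* $a=(a_1,\dots,a_n)$ is *admissible* if its points lie in $B(R)$ and are at least $1$ from each other and from the leaders. The target placement $b=(b_1,\dots,b_n)$ is admissible.

Set $\rho=1$ if the leaders lie in a hyperplane, as they always do when there are at most $d$ of them. Otherwise set $\rho=1/5$. Fix a safety distance $\delta\in(0,\rho)$.

**Problem 1.** Find a control law and a *settling time* $T$ such that the following hold for every admissible placement and all initial velocities with $\|\dot x_i(0)\|\le1/2$.

- (P1) $\|q_i(t)-q_j(t)\|\ge\delta$ for all distinct agents and all $t\ge0$.
- (P2) $\|\dot x_i(t)\|\le1$ for all $i$ and all $t\ge0$.
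- (P3) $\|x_i(t)-b_i\|\le\delta/4$ for all $i$ and all $t\ge T$.
- (P4) $x_i(t)\to b_i$ and $\dot x_i(t)\to0$ for all $i$.

The unit separation and the unit speed only fix the units of length and time.

We classify laws by how the motions depend on the placement, with all other data held fixed. Signals that do not depend on the placement, such as leader data and targets, may be exchanged freely.

**Definition 1.** Let $\mathcal I$ be an undirected graph on $[n]$. A law has *information graph* $\mathcal I$ if the motion $x_i(\cdot)$ depends on the placement only through $a_i$ and those $a_j$ with $j$ adjacent to $i$ in $\mathcal I$. It is *blind* if $\mathcal I$ has no edges.

**Definition 2.** Let $\beta\ge0$ be an integer. In a *$\beta$-bit law*, followers broadcast bits that everyone hears. The transcript so far determines who speaks next and when. The bit is determined by that transcript and the speaker's initial position. Each follower sends at most $\beta$ bits, and $x_i(\cdot)$ is determined by $a_i$ and the transcript.

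Thus $0$-bit laws are the blind laws.

**Definition 3.** The *fractional clique cover number* $\kappa(\mathcal I)$ is the least total of nonnegative weights on the cliques of $\mathcal I$ such that the cliques containing any given vertex have total weight at least $1$.

**Remark 1.** Bearings specify the target here, but the laws are not bearing-only, because of Assumption 4. Also, $\mathcal I$ must record indirect dependence. Continuous feedback of neighbors' positions, as in Cheng et al. (2025), relays information through the motion and can make $\mathcal I$ complete. So can proximity sensing. For such laws our lower bound is only of order $R$.

## 3. Main Results

We first reduce Problem 1 to a geometric routing problem by means of an observer and a tracking controller. We then construct the routes and prove the lower bounds. Throughout, Assumptions 1–4 hold and
$$\varepsilon=\min\{(\rho-\delta)/8,\ \delta/4,\ 1/(8\bar a)\}.$$

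### 3.1 Distributed Observer

For leaders, set $\hat\sigma_j=\sigma$ and $\hat q_j=q_j(0)$. On $[0,\varepsilon)$, follower $i$ runs
$$\dot{\hat\sigma}_i=-\frac{1}{(\varepsilon-t)^2}\sum_{j\in\mathcal N_i}(\hat\sigma_i-\hat\sigma_j),\qquad
\dot{\hat q}_i=-\frac{1}{(\varepsilon-t)^2}\sum_{j\in\mathcal N_i}\mathcal P_{ij}(\hat q_i-\hat q_j).\tag{4}$$
The initial estimates are chosen independently of the placement. This combines the localization protocol of Zhao and Zelazo (2016b) with a prescribed-time gain (Song et al., 2017).

**Lemma 1.** As $t\uparrow\varepsilon$, we have $\hat\sigma_i\to\sigma$ and $\hat q_i\to q_i^*(0)$, and the right-hand sides of (4) stay bounded.

*Proof.* Since $0\le\mathcal P_{ij}\le I_d$, we have $0\le\mathcal B\le\mathcal L\otimes I_d$. By Assumption 1, both $\mathcal B_{ff}$ and $\mathcal L_{ff}$ are positive definite. By (1) and the zero row sums of $\mathcal L$, each stacked error satisfies $\dot e=-(\varepsilon-t)^{-2}Ae$ with $A$ symmetric and positive definite. Hence $\|e(t)\|$ is at most a constant times $\exp(-\lambda_{\min}(A)/(\varepsilon-t))$. Both claims follow. ∎

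From time $\varepsilon$ on, follower $i$ therefore knows $a_i$, $b_i$ and the entire motion of the leaders. No signal in (4) depends on the placement.

### 3.2 Formation Tracking Control

A *route system of duration $T_p$* consists of $1$-Lipschitz curves $p_i:\mathbb R\to\mathbb R^d$, equal to $a_i$ for $t\le0$ and to $b_i$ for $t\ge T_p$, such that
$$\|p_i(t)-p_j(t)\|\ge\rho\quad(i\ne j),\qquad \|p_i(t)-b_k\|\ge\rho\quad(k\in\mathcal V_l).\tag{5}$$

Follower $i$ turns its route into a smooth reference $y_i$ as follows. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ for $t\le\varepsilon$ and $1$ for $t\ge2\varepsilon$. On $[0,2\varepsilon]$, let
$$y_i(0)=q_i(0),\qquad \dot y_i=(1-\chi)\dot q_i(0)+\chi v_c .$$
Let $r_i(t)$ equal $y_i(2\varepsilon)-q_0(2\varepsilon)$ for $t\le1$, move linearly to $a_i$ during $[1,2]$, and equal $p_i((t-2)/2)$ for $t\ge2$. Fix a smooth probability density $\varphi$ supported in $[0,\varepsilon]$, and let
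$$y_i=q_0+\varphi*r_i\qquad(t\ge2\varepsilon).$$
This uses the observer output only after time $\varepsilon$, and the route only after time $2$.

Put $\xi_i=q_i-y_i$, $\zeta_i=\dot y_i-\xi_i$ and $s_i=\dot q_i-\zeta_i$. The control law is
$$\tau_i=Y_i(q_i,\dot q_i,\zeta_i,\dot\zeta_i)\hat\theta_i-\frac{s_i}{\varepsilon-\|s_i\|},\qquad \dot{\hat\theta}_i=-Y_i^Ts_i .\tag{6}$$
It is the adaptive law of Slotine and Li (1987) with a funnel gain (Ilchmann et al., 2002).

**Lemma 2.** For any route system, (6) achieves (P1)–(P4) with $T=2T_p+3$. The torque $\tau_i$ has a bound that does not depend on $n$, $R$ or the placement.

*Proof.* On $[0,2\varepsilon]$ we have $\|\dot y_i-v_c\|\le1/2+2\varepsilon\bar a\le3/4$, so $\|y_i-q_0-a_i\|\le2\varepsilon$. Hence $r_i$ is $\frac12$-Lipschitz, and for all $t\ge0$,
$$\|y_i(t)-q_0(t)-p_i((t-2)/2)\|\le3\varepsilon,\qquad\|\dot y_i-v_c\|\le3/4 .\tag{7}$$
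Also, $\ddot y_i$ is bounded in terms of $\chi$, $\varphi$ and $\bar a$ alone.

We have $\xi_i(0)=s_i(0)=0$ and $\dot\xi_i=-\xi_i+s_i$. On the maximal interval of existence in $\{\|s_i\|<\varepsilon\}$, it follows that
$$\|\xi_i\|\le\varepsilon,\qquad\|\dot\xi_i\|\le2\varepsilon.\tag{8}$$
Thus $\dot q_i$, $\zeta_i$ and $\dot\zeta_i$ are bounded, and so are $C_i$ and $Y_i$. With $\tilde\theta_i=\hat\theta_i-\theta_i$, equations (2), (3) and (6) give
$$M_i\dot s_i=Y_i\tilde\theta_i-C_is_i-\frac{s_i}{\varepsilon-\|s_i\|}.$$
By skew-symmetry, $V_i=s_i^TM_is_i+\|\tilde\theta_i\|^2$ satisfies $\dot V_i\le-2\|s_i\|^2/\varepsilon$. Therefore $\|\tilde\theta_i(t)\|\le\|\tilde\theta_i(0)\|$, and $\|Y_i\tilde\theta_i-C_is_i\|\le\Gamma_i$ for a constant $\Gamma_i$ independent of $n$, $R$ and the placement. Consequently,
$$\frac12\frac{d}{dt}\|s_i\|^2\le\|s_i\|\left(\frac{\Gamma_i}{\underline\mu}-\frac{\|s_i\|}{\bar\mu(\varepsilon-\|s_i\|)}\right).$$
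It follows that $\|s_i\|/(\varepsilon-\|s_i\|)\le\Gamma_i\bar\mu/\underline\mu$. The solution is therefore global, and $\tau_i$ is bounded as claimed.

Since $s_i\in L^2$ and $\dot s_i$ is bounded, Barbalat's lemma gives $s_i\to0$. Hence $\xi_i\to0$ and $\dot\xi_i\to0$.

By (7) and (8), $x_i(t)$ stays within $4\varepsilon$ of $p_i((t-2)/2)$. All distances are thus at least $\rho-8\varepsilon\ge\delta$, and $\|\dot x_i\|\le3/4+2\varepsilon\le1$. Finally, $y_i=q_i^*$ for $t\ge2T_p+3$, which gives (P3) and (P4). ∎

### 3.3 Collision Avoidance

Call a joint motion *safe* if all followers have speed at most $1$ and stay at least $1$ from each other. Call an object *public* if every follower can compute it. All choices below follow fixed rules. All phases have durations fixed in advance, and followers that finish a phase early wait.

If $\rho=1$, choose the basis from the leader data so that the leaders lie in $\mathbf e_d^\perp$. The *sites* are the points $(R+2)\mathbf e_1+2u$ with $u\in\mathbb Z^d_{\ge0}$. The *cell* of follower $i$ is the coordinatewise floor
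$$u_i=\lfloor\sqrt d\,(a_i+R\mathbf 1)\rfloor .$$
Cells range over a set of size $N=(\lfloor2\sqrt dR\rfloor+1)^d$, and $R^d\le N\le c_dR^d$.

**Lemma 3.** In an admissible placement, the cells are distinct, so $n\le N$. There is a safe motion of duration $c_dR$ in which each follower, using only $a_i$, reaches the site of its cell. If $\rho=1$, it stays at least $1$ from the leaders.

*Proof.* Each follower performs five straight moves at constant velocity.

1. Move by $\mathbf e_d$ if $a_i^T\mathbf e_d\ge0$, and by $-\mathbf e_d$ otherwise.
2. Move by $(2R+2)\mathbf e_1$.
3. Undo the first move.
4. Move to $(R+2)\mathbf e_1+2\sqrt d\,(a_i+R\mathbf 1)$.
5. Move to $(R+2)\mathbf e_1+2u_i$.

During the first three moves, no distance between followers drops below its initial value. The fourth move multiplies all differences by a common factor at least $1$.

For $i\neq j$, some coordinate of $\sqrt d\,(a_i-a_j)$ has magnitude at least $1$. The same coordinate of $u_i-u_j$ then has magnitude at least $1$ and the same sign. So the cells differ and the fifth move is safe.

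If $\rho=1$, the first move does not decrease distances to the leaders, and the second stays at least $1$ from $\mathbf e_d^\perp$. Afterwards, the first coordinate is at least $R+2$. ∎

The next lemma gives two ways to rearrange followers on sites. The first requires a common plan, and the second does not.

**Lemma 4.**

(a) Any permutation of a cube of $k^d$ sites can be carried out safely in time $6dk$, within distance $1/2$ of the cube's convex hull.

(b) Let a *lane* be $2m$ consecutive sites in direction $\mathbf e_1$, numbered from $0$. Suppose that followers occupy distinct sites among $0,\dots,m-1$ and have distinct destinations among those sites. They can reach their destinations safely in time $8m$, each using only its own site and destination.

Disjoint cubes can be handled simultaneously, and so can disjoint lanes.

*Proof.* (a) Let $\mathrm{rt}(G)$ be the least number of rounds that suffice to realize every permutation of the vertices of $G$, where a round swaps the endpoints of the edges of a matching. Alon et al. (1994) show that a path on $k$ vertices has $\mathrm{rt}\le k$, and that $\mathrm{rt}(G\times G')\le2\,\mathrm{rt}(G)+\mathrm{rt}(G')$ for Cartesian products. So $(2d-1)k$ rounds suffice.

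To swap along an edge, the two occupants step sideways by $1/2$ in opposite directions, pass each other, and step back. This takes time $3$ and keeps them at least $1$ apart. Each stays within $1/2$ of the edge. Disjoint edges, sites and cubes of the grid are at least $2$ apart, so all other pairs are safe too.

(b) Use a second track, displaced from the lane by $\mathbf e_2$. Run stages $h=-(m-1),\dots,m-1$. In stage $h$, a follower at site $j$ with destination $j'$ steps onto the second track if $j-j'=h$, while everyone else rests. Between consecutive stages, all followers on the second track advance by one site.

Once on the second track, a follower with destination $j'$ is opposite site $j'+h$ in stage $h$, and $0\le j'+h\le2m-2$. These places are distinct because the destinations are distinct. In particular, each follower steps into an empty place. After the last stage, everyone moves back by $m-1$ sites and returns to the lane.

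The total time is $(2m-1)+2(2m-2)+2(m-1)+1\le8m$. The two tracks are $1$ apart, and the regions swept for disjoint lanes are at least $1$ apart. ∎

Let $m$ be a power of two with $m^d\ge N$. The *yard* is the cube of sites with $u\in\{0,\dots,8m-1\}^d$. It contains the sites of all cells. A *layout* of a finite set $\Omega$ of *slots* is a public injection of $\Omega$ into the yard.

**Lemma 5.** Let $|\Omega|\le16m^d$, and let the followers occupy distinct slots in some layout. Suppose that $\Omega$ is publicly partitioned into blocks, and that the followers have distinct new slots, each in its current block. Assume one of the following.

- (A) Followers in the same block know each other's old and new slots.
- (B) Every block has exactly $m$ slots.

Then the followers can safely reach their new slots, in another layout, in time $c_dm$.

*Proof.* A change of layout extends to a public permutation of the yard, so Lemma 4(a) performs it in time $48dm$.

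In case (A), give each block of size $k$ a cube with between $k$ and $2^dk$ sites whose side is a power of two. These cubes have at most $2^d\cdot16m^d\le(8m)^d$ sites in total. Place them in the yard in decreasing order of size, at dyadically aligned positions. This succeeds because at each step the free sites form a nonempty union of aligned cubes of the current size. Change to a layout that puts each block in its cube, and apply Lemma 4(a) in all cubes at once.

In case (B), split the yard into $(8m)^d/(2m)\ge|\Omega|/m$ lanes. Change to a layout that puts each block in the first half of its own lane, and apply Lemma 4(b). ∎

Condition (A) holds automatically if no block contains two followers. To exploit an information graph, we also need the following fact.

**Lemma 6.** Let $L=\lceil N/m\rceil$ and $J=\lceil\log_2N\rceil+4$. Regard the cells as a subset of $[Lm]$. There are bijections $(\pi_r,\pi'_r):[Lm]\to[L]\times[m]$, $r\in[J]$, with the following property. For every set $U$ of at most $L$ cells, one can choose $r(u)\in[J]$ so that the pairs $(r(u),\pi_{r(u)}(u))$, $u\in U$, are distinct.

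*Proof.* Choose the bijections independently and uniformly. If the property fails, Hall's theorem gives $k\le L$ cells whose pairs $(r,\pi_r(u))$, $r\in[J]$, all lie in some $k$-element set $Z\subset[J]\times[L]$.

Let $k_r$ be the number of elements of $Z$ with first entry $r$. For fixed cells and fixed $Z$, the probability of this event is at most $\prod_r(k_r/L)^k\le(k/(JL))^{Jk}$, by the arithmetic–geometric mean inequality. The total failure probability is therefore at most
$$\sum_{k=1}^L N^k\Big(\frac{eJL}{k}\Big)^k\Big(\frac{k}{JL}\Big)^{Jk}\le\sum_{k\ge1}\big(eNJ^{1-J}\big)^k\le\sum_{k\ge1}(e/8)^k<1.\qquad∎$$

We can now state the first main result.

**Theorem 1.** Under Assumptions 1–4, let $0<\delta<\rho$.

(i) For every integer $\beta\ge0$, some $\beta$-bit law solves Problem 1 with
$$T\le c_d\Big(R+\big(2^{-\beta}nR^d\big)^{1/(d+1)}\Big).$$
For $\beta=0$ the law is blind, and (4) is its only communication.

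(ii) For every undirected graph $\mathcal I$, some law with information graph $\mathcal I$ solves Problem 1 with
$$T\le c_d(\log R)^{2/(d+1)}\Big(R+\big(\kappa(\mathcal I)R^d\big)^{1/(d+1)}\Big).$$

In both cases, each torque has a bound independent of $n$, $R$ and the placement.

*Proof.* Let the *home* of follower $i$ be the $i$th site of the yard in lexicographic order. We first bring all followers safely home in time $c_dm$, for a suitable $m$. In both cases they begin with the motion of Lemma 3.

*Step 1: reaching home in case (i).* Let $m$ be the least power of two with
$$m^d\ge N,\qquad m^{d+1}\ge2^{-\beta}nN .$$
Put $L=\lceil N/(2^\beta m)\rceil$ and $K=\lceil N/(Lm)\rceil\le2^\beta$. Encode the cells injectively as triples $(z,u',u'')\in[K]\times[L]\times[m]$.

During $[\varepsilon,2]$, each follower broadcasts its *zone* $z$, which takes at most $\beta$ bits. The number $n_z$ of followers in zone $z$ is then public, as is the rank by index of each follower within its zone. Encode this rank as $(i',i'')\in[\lceil n_z/m\rceil]\times[m]$.

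Let $\Omega$ be the union of the sets $\{z\}\times[L]\times[\lceil n_z/m\rceil]\times[m]$. Then
$$|\Omega|\le Ln+KLm\le\frac{2^{-\beta}nN}{m}+n+2N+m\le5m^d .$$
Choose a layout that puts the slot $(z,u',1,u'')$ at the site of the cell $(z,u',u'')$, for every cell in an occupied zone. Each follower now makes three slot changes:
$$(z,u',1,u'')\to(z,u',i',u'')\to(z,u',i',i'')\to(z,1,i',i'').\tag{9}$$
For each change, a block consists of the slots that agree in the three unchanged entries. Lemma 5 applies to all three changes:

- In the first, the block determines the follower's cell. It contains at most one follower, so (A) holds.
- In the second, blocks have $m$ slots, so (B) holds. Two followers in one block share $z$ and $i'$, so their new entries $i''$ differ.
- In the third, the block determines the follower's zone and rank. It contains at most one follower, so (A) holds.

The last slot in (9) is a public function of the follower's index. One more public permutation of the yard takes everyone home.

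*Step 2: reaching home in case (ii).* Lovász (1975) showed that a set system on $n$ points has a cover of size at most $1+\ln n$ times its fractional cover number. So the followers can be publicly partitioned into $\bar\kappa\le(1+\ln n)\kappa(\mathcal I)$ nonempty cliques.

With $J$ as in Lemma 6, let $m$ be the least power of two with
$$m^d\ge JN,\qquad m^{d+1}\ge JN\bar\kappa ,$$
and put $L=\lceil N/m\rceil$. Split the cliques into *groups* of size at most $L$, obtaining at most $\bar\kappa+n/L\le\bar\kappa+m$ groups. Encode the groups as pairs $(g',g'')\in[L']\times[m]$, where $L'\le\bar\kappa/m+2$.

Let $\Omega=[J]\times[L]\times[L']\times[m]$. We have $\bar\kappa\le N$ and $J^2\le JN\le m^d$, and hence $Jm\le m^d$. Therefore
$$|\Omega|\le J(N+m)(\bar\kappa/m+2)\le6m^d .$$

The members of a group know one another's cells. By Lemma 6, they can each compute the same indices $r$, one per member, for which their pairs $(r,\pi_r(u))$ are distinct. Choose a layout that puts $(1,\pi_1(u),1,\pi_1'(u))$ at the site of cell $u$. A follower with cell $u$, group $(g',g'')$ and rank $k\in[L]$ in its group makes the changes
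$$(1,\pi_1(u),1,\pi_1'(u))\to(r,\pi_r(u),g',\pi'_r(u))\to(r,\pi_r(u),g',g'')\to(1,k,g',g'').$$
Again Lemma 5 applies to all three:

- In the first, the blocks are $\{(r,\pi_r(u),g',\pi'_r(u)):r\in[J],\,g'\in[L']\}$ for $u\in[Lm]$. They partition $\Omega$, and each contains at most one follower.
- In the second, the blocks fix the first three entries and have $m$ slots. Two followers in one block belong to different groups, by the choice of $r$. They share $g'$, so their new entries $g''$ differ.
- In the third, the blocks fix $(g',g'')$. Each is occupied by at most one group, so (A) holds.

A public permutation then takes everyone home.

*Step 3: reaching the target.* Apply the same construction to the admissible placement $b$, and run the resulting motion backwards from the homes. This half uses only targets, so it does not depend on $a$. For $\beta=0$, follower $i$ needs only its own $b_i$. Otherwise it also uses the zones of the other targets, or the targets of its group.

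We now have a safe, piecewise linear motion from $a$ to $b$ of duration $c_dm$. All moves in the yard have first coordinate at least $R+3/2$. By Lemma 3, the motion is a route system if $\rho=1$.

*Step 4: leaders not in a hyperplane.* Suppose that $\rho=1/5$. The balls of radius $1/5$ about the leaders are disjoint. Replace each passage of a follower through the interior of such a ball by a shortest arc on its boundary, with the same endpoints and duration.

This moves the follower by at most $2/5$ at any time, and its speed becomes at most $\pi/2$. Followers remain at least $1-4/5$ apart and at least $1/5$ from the leaders. Slowing the whole motion by a factor $2$ gives a route system.

*Step 5: conclusion.* Lemma 2 gives $T\le c_dm$ and the torque bound. Its controller uses only the follower's own state and route and the observer output, so it adds no dependence on other followers. In case (i), the definition of $m$ gives the stated bound. In case (ii), $J$ and $1+\ln n$ are at most $c_d\log R$, and $1/d\le2/(d+1)$, which gives the stated bound. ∎

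**Remark 2.** The routes depend discontinuously on the placement and are executed against a clock. There is thus no conflict with the topological obstruction for locally Lipschitz time-invariant feedback in Ryzhov Rando et al. (2026).

### 3.4 Optimality of the Settling Time

The possible motions of one follower start far apart and end together, so they must merge. The next lemma shows that each merger needs a piece of space-time, which only followers informed about each other can share.

**Lemma 7.** Let $\mathcal I$ be a graph on $[n]$, and let $A_1,\dots,A_n$ be subsets of a unit-separated set in $B(R)$. For $w\in A_i$, let $\gamma_{i,w}:[0,T]\to\mathbb R^d$ be $1$-Lipschitz, with $\gamma_{i,w}(0)=w$ and $\|\gamma_{i,w}(T)-b_i\|\le\delta/4$. Suppose that
$$\|\gamma_{i,w}(t)-\gamma_{j,w'}(t)\|\ge\delta\quad\text{for all }t\in[0,T]\tag{10}$$
whenever $i$ and $j$ are distinct and nonadjacent and $w\ne w'$.

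Then there is a list of at most $Q=c_{d,\delta}(R+T)^{d+1}$ cliques of $\mathcal I$, with repetitions allowed, in which every $i$ with $|A_i|\ge2$ appears exactly $|A_i|$ times. In particular, if $\mathcal I$ has no edges, then
$$\sum_i|A_i|\le Q+n.\tag{11}$$

*Proof.* Let $|A_i|\ge2$ and $w\in A_i$. The continuous function
$$t\mapsto\min_{w'\in A_i\setminus\{w\}}\|\gamma_{i,w}(t)-\gamma_{i,w'}(t)\|$$
is at least $1$ at time $0$ and at most $\delta/2$ at time $T$. Choose a time $t_*$ at which it equals $\delta/2$, and let $\bar w$ attain the minimum there. Call $(t_*,\gamma_{i,w}(t_*))$ the *mark* of $(i,w)$.

Let $(j,w')\ne(i,w)$, where either $j=i$ or $j$ is not adjacent to $i$. We claim that
$$\|\gamma_{j,w'}(t_*)-\gamma_{i,w}(t_*)\|\ge\delta/2.\tag{12}$$
For $j=i$, this holds by the choice of $t_*$. For $j\ne i$ and $w'\ne w$, it follows from (10). For $j\ne i$ and $w'=w$, apply (10) to $(j,w)$ and $(i,\bar w)$, and use the triangle inequality.

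All marks lie in $[0,T]\times B(R+T)$. Partition this set into at most $Q$ pieces, each with duration and spatial diameter at most $\delta/8$. If the marks of $(i,w)$ and $(j,w')$ lie in one piece, the Lipschitz bound makes the left side of (12) at most $\delta/4$. So the marks in one piece belong to distinct, pairwise adjacent followers. These cliques form the required list. ∎

**Theorem 2.** Under Assumptions 1–4, let $0<\delta<\rho$, and let a law solve Problem 1 with settling time $T$.

(i) If it is a $\beta$-bit law, then
$$T\ge c_{d,\delta}\Big(R+\big(2^{-\beta}nR^d\big)^{1/(d+1)}\Big).$$

(ii) If it has information graph $\mathcal I$, then
$$T\ge c_{d,\delta}\Big(R+\big(\kappa(\mathcal I)R^d\big)^{1/(d+1)}\Big).$$

*Proof.* Fix all data other than the placement, with $\dot x_i(0)=0$. Let $\mathcal S$ be a maximal unit-separated subset of the ball of radius $R/8$ about $(7R/8)\mathbf e_1$. The unit balls about its points cover that ball, so $|\mathcal S|\ge(R/8)^d\ge4$.

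Every point of $\mathcal S$ lies in $B(R)$ and is at least $R/4$ from all targets and leaders. Starting one follower there shows that $T\ge R/8$. Hence the number $Q$ of Lemma 7 satisfies $Q\le c_{d,\delta}T^{d+1}$. A volume comparison also gives $n\le(R+1)^d\le c_dT^{d+1}$.

*Proof of (ii).* For $w\in\mathcal S$, let $\gamma_{i,w}$ be the motion of follower $i$ when it starts at $w$ and all other followers start at their targets.

Let $i$ and $j$ be distinct and nonadjacent, and let $w\ne w'$. Start $i$ at $w$, $j$ at $w'$, and all others at their targets. This placement is admissible. By Definition 1, the two followers move along $\gamma_{i,w}$ and $\gamma_{j,w'}$, so (P1) gives (10).

Apply Lemma 7 with every $A_i=\mathcal S$, and give each listed clique the weight $1/|\mathcal S|$. This is a fractional clique cover, so $\kappa(\mathcal I)|\mathcal S|\le Q$. Together with $T\ge R/8$, this proves (ii).

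*Proof of (i).* Choose the placement $a$ uniformly among the injections of $[n]$ into $\mathcal S\cup\{b_1,\dots,b_n\}$. All of these are admissible. Let $A_i(a)$ be the set of unoccupied points $w$ of this set for which replacing $a_i$ by $w$ leaves the transcript unchanged.

Condition on all $a_j$ with $j\ne i$. Then $a_i$ is uniform on $|\mathcal S|+1$ points, and the transcript is determined by the bits that $i$ sends. Its possible bit strings form a prefix-free set with lengths at most $\beta$. They therefore split the points into at most $2^\beta$ classes.

By the Cauchy–Schwarz inequality, the class containing $a_i$ has expected size at least $2^{-\beta}(|\mathcal S|+1)$. This class is $A_i(a)\cup\{a_i\}$. Hence some placement $a$ satisfies
$$\sum_i|A_i(a)|\ge2^{-\beta}n|\mathcal S|-n .$$

Fix this placement. For $w\in A_i(a)$, let $\gamma_{i,w}$ be the motion of follower $i$ when $a_i$ is replaced by $w$. Suppose that $i\ne j$, $w\in A_i(a)$, $w'\in A_j(a)$ and $w\ne w'$. Making both replacements gives an admissible placement.

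This placement again has the same transcript, since by induction each speaker sees the same earlier bits and sends the same next bit. This is the rectangle property of communication protocols (Kushilevitz and Nisan, 1997). The two followers thus move along $\gamma_{i,w}$ and $\gamma_{j,w'}$, and (10) holds for the graph with no edges. By (11),
$$2^{-\beta}n|\mathcal S|\le Q+2n\le c_{d,\delta}T^{d+1}.$$
Together with $T\ge R/8$, this proves (i). ∎

Call a family of problems *dense* if $d$ and $\delta$ are fixed and $R=O(n^{1/d})$. Since $n\le(R+1)^d$, such a family has $R=\Theta(n^{1/d})$.

**Corollary 1.** For dense families satisfying the hypotheses of Theorems 1 and 2, the following hold.

(a) The optimal settling time of blind laws is $\Theta(n^{2/(d+1)})$.

(b) The optimal order is the same for information graphs of bounded clique number or bounded average degree.

(c) Settling time $O(n^{1/d})$ requires an information graph of average degree $\Omega(n^{1-1/d})$.

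(d) A $\beta$-bit law can settle in time $O(n^{1/d})$ if and only if $\beta\ge(1-1/d)\log_2n-O(1)$.

*Proof.* Parts (a) and (d) follow from part (i) of both theorems. A graph with clique number $\omega$ has $\kappa\ge n/\omega$. By Turán's theorem, a graph with average degree $k$ has an independent set of size at least $n/(k+1)$, so $\kappa\ge n/(k+1)$. Theorem 2(ii) now gives (c) and the lower bound in (b). The blind law gives the upper bound in (b). ∎

**Remark 3.** The size of the yard is also necessary. If all motions stay in $B(W)$, the partition in Lemma 7 needs only $c_{d,\delta}W^dT$ pieces. Every blind solution therefore satisfies $W^dT\ge c_{d,\delta}\,nR^d$. In particular, one confined to a ball of radius $O(R)$ needs time $\Omega(n)$.

Finally, the blind lower bound is not caused by a few exceptional placements.

**Proposition 1.** Under Assumptions 1–4, let a blind law satisfy (P2) and (P3) from every admissible placement. Start the followers at a uniformly random permutation of $b_1,\dots,b_n$. Then (P1) holds with probability at most $c_{d,\delta}(R+T)^{d+1}/n^2$.

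*Proof.* Let $\gamma_{i,w}$ be the motion of follower $i$ from $w\in\{b_1,\dots,b_n\}$. Form a *conflict graph* on the $n^2$ pairs $(i,w)$ by joining $(i,w)$ and $(j,w')$ when $i\ne j$, $w\ne w'$ and (10) fails. By (11), its independent sets have size at most $\alpha=Q+n$. It suffices to bound the probability by $88\alpha/n^2$.

Put $\Delta=\lfloor n^2/(2\alpha)\rfloor\le n/2$. If $\Delta<2$, the bound is trivial. So assume $\Delta\ge2$, which gives $n\ge4$.

Let $H$ be an edge-maximal spanning subgraph of the conflict graph with maximum degree at most $\Delta$. Every conflict between two vertices of $H$-degree below $\Delta$ belongs to $H$. These vertices therefore induce a $\Delta$-colorable subgraph of the conflict graph, so there are at most $\alpha\Delta\le n^2/2$ of them. Thus $H$ has at least $n^2\Delta/4$ edges.

Let $X$ count the edges of $H$ whose two endpoints both occur in the random placement. Its mean satisfies $\mu\ge\Delta/4$. Separating pairs of edges that are equal, share one vertex, or are disjoint gives
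$$\mathbb EX^2\le\mu+\frac{2\Delta\mu}{n-2}+\frac{n(n-1)}{(n-2)(n-3)}\,\mu^2\le3\mu+\Big(1+\frac{20}{n}\Big)\mu^2 .$$
Property (P1) requires $X=0$. By Chebyshev's inequality,
$$\Pr(X=0)\le\frac3\mu+\frac{20}n\le\frac{22}\Delta\le\frac{88\alpha}{n^2}.\qquad∎$$

Conditioning on the random choices extends the bound to blind laws with private or shared randomness, provided that (P2) and (P3) hold for every outcome.

## 4. An Illustrative Example

Consider a planar lane with $m=3$. Three followers start at $(0,0)$, $(2,0)$ and $(4,0)$ and must reverse their order. Simultaneous straight-line motion would bring all three to $(2,0)$. Under Lemma 4(b), they step onto the second track in stages $-2$, $0$ and $2$.

| After stage | Follower 1 | Follower 2 | Follower 3 |
|---|---|---|---|
| $-2$ | $(0,1)$ | $(2,0)$ | $(4,0)$ |
| $-1$ | $(2,1)$ | $(2,0)$ | $(4,0)$ |
| $0$ | $(4,1)$ | $(2,1)$ | $(4,0)$ |
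| $1$ | $(6,1)$ | $(4,1)$ | $(4,0)$ |
| $2$ | $(8,1)$ | $(6,1)$ | $(4,1)$ |
| return | $(4,0)$ | $(2,0)$ | $(0,0)$ |

No distance falls below $1$, and each column depends only on that follower's own start and destination.

For a large example, take a triangulated square patch of the planar integer lattice with two leaders. It is localizable and dense, and $\rho=1$. The optimal settling time is $\Theta(n^{1/2})$ with full information and $\Theta(n^{2/3})$ for blind followers.

Now divide the followers into two equal halves. If each knows the initial positions of the *other* half, the information graph is bipartite and the optimal time remains $\Theta(n^{2/3})$. If each knows those of its *own* half, then $\kappa=2$ and time $O(n^{1/2}(\log n)^{2/3})$ is achievable.

## 5. Conclusion

For Euler–Lagrange followers with a common frame and clock, collision avoidance needs neither a small initial error nor any information about the other followers' positions. Under a speed limit and a known bound on the initial region, the lack of that information costs time. We determined this cost up to constants for blind laws and for every broadcast budget, and up to a logarithmic factor for every fixed undirected information graph.

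We do not know whether the logarithmic factor can be removed. The optimal times under an acceleration limit alone, and for directed information graphs, also remain open.
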